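# Undecidability of Efficiency for Stationary Competitive Programs in Banach Spaces

Claude

*Autonomous unpublished manuscript*

This note deals with concave vector maximum problems in $\ell^\infty$ that are invariant under the translations of the lattice $\mathbb Z^d$. Every site has the same finite list of activities and commodities, so the whole problem is given by finitely many rational numbers. Every commodity has price 1, and every activity is run at a level that maximizes its profit. The question, which goes back to Hurwicz /1/, is whether such a program is efficient.

Suppose that each activity has linear inputs and outputs and a quadratic cost. For $d\le 2$ the program is then always efficient. For each $d\ge3$ we show that **no algorithm decides whether it is efficient**. The problem is $\Pi^0_2$-complete, so neither answer can always be backed by a finite certificate. The same holds for purely linear activities when $d\ge3$. Hence the implication that the Minkowski–Farkas Lemma is meant to characterize is itself undecidable in $\ell^\infty(\mathbb Z^3)$.

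The examples use joint production and exact coefficients. Nothing is claimed about generic coefficients, or about the linear case with $d\le2$.

## 1. Terminology and notation

**1.1** A *field* is a bounded function on $\mathbb Z^d$ whose values are real or lie in a finite-dimensional space with a fixed basis. Let $X=\ell^\infty(\mathbb Z^d;\mathbb R^M)$ and $Y=\ell^\infty(\mathbb Z^d;\mathbb R^N)$, ordered coordinatewise. A *stationary program* is a map $f:X\to Y$ of the form

$$f_i(x)(v)=\sum_{k=1}^M\sum_{u\in\mathbb Z^d}a_{ik}(u)\,x_k(v+u)-\gamma\,\delta_{i1}\,|x(v)|^2,\qquad i=1,\dots,N. \tag{1}$$

Here $|x(v)|^2=\sum_k x_k(v)^2$. The coefficients $a_{ik}(u)$ are rational, and only finitely many are non-zero. The program is *linear* if $\gamma=0$ and *quadratic* if $\gamma=1$.

We read $x_k(v)$ as the departure of activity $k$ at site $v$ from a positive reference level, and $f_i(x)(v)$ as the change in the net output of commodity $i$ at $v$. In the quadratic case each activity has a rising marginal cost, paid in commodity 1.

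An *improvement* is an $x\in X$ with $f(x)\ge0$ and $f(x)\ne0$. The program is *efficient* if it has no improvement, that is, if $0$ is maximal in the sense of /1/. By concavity, if $x$ is an improvement then so is $\lambda x$ for $0<\lambda\le1$. Non-negativity of the activity levels may therefore be ignored.

The program is *competitive* if

$$\sum_{i,u}a_{ik}(u)=0\qquad\text{for every }k. \tag{2}$$

At unit prices, the departure $x_k(v)$ then changes the profit of its activity by $-\gamma x_k(v)^2$. The reference level maximizes profit, and does so uniquely when $\gamma=1$.

**1.2** We write $\nabla_u g(v)=g(v)-g(v-u)$. For finitely supported $\eta$, we denote by $D(\eta)$ the sum of $(\eta(v)-\eta(v'))^2$ over the edges of the lattice. Points of $\mathbb Z^3$ are written $v=(t,p)=(t,y,z)$, and $\nabla_y,\nabla_z$ are the differences along the last two unit vectors.

**1.3** Let $\mathbb N=\{0,1,\dots\}$. A set is $\Pi^0_2$ if membership has the form "for all $r$ there is an $s$ such that a decidable relation holds". It is $\Pi^0_2$-*complete* if, in addition, every $\Pi^0_2$ set reduces to it by a computable map. Neither a complete set nor its complement is recursively enumerable. We use three known results.

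(a) There is an integer polynomial $P(e,n_1,\dots,n_h)$ such that
$$W_e=\{n_1:\ n\in\mathbb N^h,\ P(e,n)=0\}$$
is the $e$-th recursively enumerable set in the standard numbering (Davis, Putnam, Robinson and Matiyasevich; see /2/).

(b) The set $\{e: W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete /3/.

(c) It is decidable whether a finite system of polynomial inequalities with rational coefficients has a real solution (Tarski /4/).

## 2. Prices and efficiency

**2.1 Theorem 1.** *Fix $d\ge3$ and $\gamma\in\{0,1\}$. The set of competitive stationary programs that are efficient is $\Pi^0_2$-complete. In particular it is undecidable.*

*This remains true when $M$ and $N$ are bounded by an absolute constant, $a_{ik}(u)=0$ for $|u|_\infty>5$, and each activity $k$ has at most three non-zero coefficients $a_{ik}(u)$.*

**2.2** Section 2 of /1/ distinguishes efficiency from Slater's weaker maximality. The latter excludes only those $x$ for which all coordinates of $f(x)$ exceed a common positive number.

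For any program (1), competitive or not, the weaker property is easy to decide. It holds exactly when some non-zero vector $\pi\ge0$ satisfies $\sum_{i,u}\pi_i a_{ik}(u)=0$ for all $k$. If there is no such $\pi$, Gordan's theorem gives a small constant $x$ that raises every output. If there is one, an invariant mean of $\sum_i\pi_if_i(x)$ is never positive. Theorem 1 shows that the step from Slater's notion to efficiency takes us from a finite linear program to an unsolvable problem.

Malinvaud /5/ showed that over an infinite horizon efficiency needs a condition beyond profit maximization. Cass /6/ found the exact condition in a one-good model, under curvature assumptions: the sum of the reciprocal prices must diverge. There are versions for general capital accumulation models /7/, overlapping generations /8/ and event trees /9/; a recent treatment is /10/. Theorem 1 shows that no effective criterion covers stationary joint production in the plane over time. This is so even if the criterion may use the entire technology as well as the prices.

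**2.3 Theorem 2.** *For $d\le2$, every competitive quadratic stationary program is efficient.*

This is a simple result of Cass's type, proved by the classical logarithmic cutoff. We include it to show that the dimension in the quadratic case of Theorem 1 is the least possible.

**2.4 Corollary.** *Fix $d\ge3$.*

(a) *Let $T$ range over the linear maps (1), and $x^*$ over the finitely supported rational functionals. The statement "for all $x\in X$, $T(x)\ge0$ implies $x^*(x)\ge0$" is $\Pi^0_2$-complete.*

(b) *Fix $\gamma$ and a recursively axiomatized theory that proves only true arithmetical statements. Some competitive program is efficient but not provably so in that theory. Another is inefficient but not provably so.*

(c) *Fix $\gamma$, and let*
$$\Gamma(f)=\max\Big\{\sum_i f_i(x)(0):\ f(x)\ge0,\ |x_k(v)|\le1\text{ for all }k,v\Big\}.$$
*No algorithm assigns to each competitive program a positive rational that is a lower bound for $\Gamma(f)$ whenever $\Gamma(f)>0$.*

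The statement in (a) is membership in the set $X_T^*$ of /1/, 5.1, which is identified there with a cone of multipliers under an assumption of regular convexity. In finite dimensions such assumptions can be removed by using longer finite certificates /11/, /12/. By (a), no finitely checkable certificate can do this in $\ell^\infty$, even for difference operators with constant coefficients.

**2.5** The closest undecidability results known to me concern tilings and periodic satisfiability /13/, /14/, and random walks in an orthant /15/. The first two use discrete variables. In the third, an origin and walls are part of the data. Here the problem is convex and no site is distinguished.

In the opposite direction, for *finitely supported* $x$, positivity in the range of a linear map (1) has an algebraic theory /16/ that leads to decision procedures /17/.

Three tools below are borrowed. Writing polynomial values as matrix products is standard in automata theory /18/, and comparing two such functions up to a constant factor is the "big-O problem" of /19/. Self-similar measures are those of /20/. The use of Pólya's urn to spread a flow evenly is taken from /21/.

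## 3. Stationarity versus computation

Any average of translates of an improvement is again an improvement. We therefore cannot force a solution to mark an origin, or to hold a digit at a site. The computation has to take place where averaging has no effect.

We force a finite amount of mass to move through the plane with prescribed velocities. Seen at time $t$ on the scale $t$, this mass appears to have started from one point, however it was spread at first. In the limit it lies on prescribed segments. Equations between row sums and column sums then make the limit a self-similar measure. The masses of its cells list the values of a polynomial at all points of $\mathbb N^h$, and one inequality tests all their signs.

Sec. 4 carries this out for a system of linear inequalities, under two conditions at infinity. Sec. 5 embeds the system in competitive programs in which those conditions hold automatically. Until 5.6 we take $d=3$, except in 5.1 and 5.2.

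## 4. A system of linear inequalities

**4.1** Fix $e$, and write $P(n)=P(e,n)$ and $W=W_e$. Put
$$q^+(n)=1+n_1P(n)^2,\qquad q^-(n)=n_1.$$
Where $P(n)\ne0$ we have $q^+\ge q^-$, and where $P(n)=0$ we have $q^+=1$. Hence

$$W\text{ is finite}\iff cq^+-q^-\ge0\text{ on }\mathbb N^h\text{ for some }c\ge0. \tag{3}$$

Let $\mathcal P$ be the space of real polynomials in $n$ up to a degree, independent of $e$, that is large enough to include $q^\pm$. We use the monomial basis and the maximum norm on coefficients.

Let $T_1$ add 1 to the first coordinate of $n$, and let $T_2$ permute the coordinates cyclically. Define
$$A_iq=\vartheta\; q\circ T_i\quad(i=1,2),\qquad \ell q=q(0),$$
where the rational $\vartheta>0$ is chosen so that $\|A_i\|\le1/20$. For a word $w=w_1\cdots w_r$ in the letters $1,2$, possibly empty, put $A_w=A_{w_1}\cdots A_{w_r}$. Then
$$\ell A_wq=\vartheta^r q(T_{w_r}\cdots T_{w_1}0).$$
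Every point of $\mathbb N^h$ is reached from $0$ by some word. Therefore

$$q\ge0\text{ on }\mathbb N^h\iff \ell A_wq\ge0\text{ for all }w. \tag{4}$$

**4.2** Let $U\subset\mathbb Z^2$ be finite. A *swarm* with velocities $U$ is a family of fields $j_u$, $u\in U$, whose *density* $\rho=\sum_u j_u$ satisfies

$$j_u\ge0,\qquad \rho(t,p)-\sum_{u\in U}j_u(t-1,p-u)\ge0. \tag{L1}$$

Thus mass moves with velocities in $U$, and it may be created but not destroyed. Write $\rho(t,F)=\sum_{p\in F\cap\mathbb Z^2}\rho(t,p)$. Summing (L1) gives $\rho(t+1,F+U)\ge\rho(t,F)$, and so

$$\rho(t+r,\;F+r\operatorname{conv}U)\ge\rho(t,F),\qquad r\ge0. \tag{5}$$

For a field $g$ and $t\ge1$, let $g^t$ be the measure on $\mathbb R^2$ that puts mass $g(t,p)$ at $p/t$.

**Lemma 1.** *Suppose that $\mu=\sup_t\rho(t,\mathbb Z^2)$ is finite. As $t\to\infty$, the measures $\rho^t$ are tight, and each weak limit has mass $\mu$ and is carried by $\operatorname{conv}U$.*

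*Proof.* Given $\varepsilon>0$, choose $t_0$ and a finite $F$ with $\rho(t_0,F)>\mu-\varepsilon$. By (5), for large $t$ the measure $\rho^t$ gives mass more than $\mu-\varepsilon$ to the set $(F+(t-t_0)\operatorname{conv}U)/t$. This set lies within $O(1/t)$ of $\operatorname{conv}U$, and the total mass is at most $\mu$. ∎

**4.3** For $i=0,1,2$ put
$$\varphi_i(y)=2i+y/5,\qquad U_i=\{(0,2i),\,(5,2i+1)\}.$$
Then $\operatorname{conv}U_i$ is the graph of $\varphi_i$ over $[0,5]$. The three images $[0,1]$, $[2,3]$, $[4,5]$ are disjoint.

The unknowns of our system include six swarms:

| Density | Velocities |
|---|---|
| $\alpha$ and $\beta$ | $U_0$ |
| $\rho_1$ | $U_1$ |
| $\rho_2$ | $U_2$ |
| $\rho_\Delta$ | $U_\Delta=\{(0,0),(5,5)\}$ |
| $\rho_\square$ | $U_\square=\{0,5\}^2$ |

Let $V$ be the sum of the six densities. The other unknowns are $\mathcal P$-valued fields $\sigma,\tau_1,\tau_2,m_1,m_2,m_3$ and a real field $m_4$.

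The system (L) consists of (L1) for each swarm together with the following relations. Here $i=1,2$, and $\nu$ runs over the coordinates of $\mathcal P$.

$$\rho_\Delta\pm\sigma^{(\nu)}\ge0,\qquad \rho_i\pm\tau_i^{(\nu)}\ge0, \tag{L2}$$
$$\sigma-\tau_i-\nabla_zm_i=0, \tag{L3}$$
$$\sigma-\big(\alpha q^+-\beta q^-+A_1\tau_1+A_2\tau_2\big)-\nabla_ym_3=0, \tag{L4}$$
$$\ell\sigma\ge0, \tag{L5}$$
$$\beta+\nabla_zm_4-\nabla_yV\ge0. \tag{L6}$$

Let $S$ be the sum of the left sides of all the scalar inequalities in (L1), (L2), (L5) and (L6). It is a linear expression in the unknowns. Every solution has $S\ge V\ge0$, since the $j_u$ are among the terms of $S$.

We call a solution *regular* if it has the following two properties.

(R1) $\sup_t\sum_pV(t,p)<\infty$.

(R2) No coordinate of $m_1$, $m_2$ or $m_4$ has a non-zero limit at either end of a line parallel to the $z$-axis. The same holds for $m_3$ and the $y$-axis.

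**4.4 Theorem 3.** *If $W$ is infinite, every regular solution of (L) has $V=0$ and $S=0$.*

*Proof.* (i) *Row and column sums.* By (L2) and (R1), the differences of $m_1,m_2,m_3$ in (L3) and (L4) are absolutely summable along the corresponding lines. These fields therefore have limits at both ends of those lines. By (L6), the differences of the bounded field $m_4$ along a line parallel to the $z$-axis are bounded below by a summable sequence. So $m_4$ has limits too.

All these limits are zero by (R2). Summing along lines gives

$$\sum_z\sigma=\sum_z\tau_i\quad(i=1,2), \tag{6}$$
$$\sum_y\sigma=\sum_y\big(\alpha q^+-\beta q^-+A_1\tau_1+A_2\tau_2\big), \tag{7}$$
$$\sum_z\nabla_yV\le\sum_z\beta. \tag{8}$$

(ii) *Passage to the limit.* By Lemma 1 and (L2), there is a sequence $t\to\infty$ along which the six rescaled densities and $\sigma^t,\tau_1^t,\tau_2^t$ all converge weakly. By tightness their marginals converge as well.

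The limit of $\sigma^t$ is carried by the diagonal of $[0,5]^2$. Its two marginals are therefore the same $\mathcal P$-valued measure $s$ on $[0,5]$. By (L5), $\ell s\ge0$.

The limit of $\tau_i^t$ is carried by the graph of $\varphi_i$. By (6) its $y$-marginal is $s$, so its $z$-marginal is the image $\varphi_{i*}s$.

The limits of $\alpha^t$ and $\beta^t$ have $z$-marginals $\alpha'$ and $\beta'$ carried by $[0,1]$. Their masses are $\mu_\alpha=\sup_t\alpha(t,\mathbb Z^2)$ and $\mu_\beta=\sup_t\beta(t,\mathbb Z^2)$. Equation (7) now becomes
$$s=\alpha'q^+-\beta'q^-+A_1\,\varphi_{1*}s+A_2\,\varphi_{2*}s .$$

(iii) *The masses of the cells.* The three images of $[0,5]$ are disjoint. Hence
$$s([0,1])=\mu_\alpha q^+-\mu_\beta q^-,\qquad s(\varphi_i(F))=A_i\,s(F)$$
for $i=1,2$ and every Borel set $F\subset[0,5]$. For every word $w$ it follows that
$$0\le \ell\, s\big(\varphi_{w_1}\circ\cdots\circ\varphi_{w_r}([0,1])\big)=\ell A_w(\mu_\alpha q^+-\mu_\beta q^-).$$
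If $\mu_\beta>0$, then (4) and (3) make $W$ finite. Thus $\mu_\beta=0$, and $\beta=0$.

(iv) *Conclusion.* By (8), the non-negative function $y\mapsto\sum_zV(t,y,z)$ is non-increasing. It is summable over $\mathbb Z$, so it vanishes. Hence $V=0$, and (L2) gives $\sigma=\tau_1=\tau_2=0$.

The only term left in $S$ is $\nabla_zm_4\ge0$. It vanishes because $m_4$ tends to zero at both ends of each line parallel to the $z$-axis. ∎

**4.5** Put $I_t=\{0,1,\dots,5t+4\}$ and $\Pi=\{(t,y,z):t\ge0,\ y,z\in I_t\}$. For $0<\theta<1$, define the average
$$\tilde g(t,y,z)=\theta\sum_{r\ge0}(1-\theta)^r g(t,y+r,z).$$

**Theorem 4.** *If $W$ is finite, there are fields satisfying (L1)–(L5), and constants $C$ and $\theta\in(0,1)$, with the following properties.*

(a) *All the fields vanish outside $\Pi$ and are bounded by $C/(t+1)$ on $\Pi$.*

(b) *$\rho_\square=(t+1)^{-2}$ on $\Pi$, and this swarm creates mass only at $t=0$.*

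(c) *$\sum_zV(t,y,z)\le C/(t+1)$ for $t\ge0$, and $0\le S+\nabla_yV\le CV$.*

(d) *The averaged fields satisfy all of (L).*

*Proof.* (i) *Evenly spread swarms.* Start a unit mass at $(t,r)=(0,0)$. From $(t,r)$, send the fraction $(r+1)/(t+2)$ to $(t+1,r+1)$ and the rest to $(t+1,r)$. The mass at $(t,r)$ is $1/(t+1)$ for $0\le r\le t$, by induction from
$$\frac{r+(t+1-r)}{(t+1)(t+2)}=\frac1{t+2}.$$
For a pair of velocities $\{u,u'\}$, place the state $(t,r)$ at $p=(t-r)u+ru'$. This gives a swarm that creates mass only at $t=0$.

From it we form three kinds of *standard* swarm.

- For $U_i$, sum the translates by $(b,0)$, $0\le b\le4$. The density is $1/(t+1)$ on the graph of the map $\varphi_{i,t}(y)=2it+\lfloor y/5\rfloor$, which sends $I_t$ into $I_t$.
- For $U_\Delta$, sum the translates by $(b,b)$, $0\le b\le4$. The density is $1/(t+1)$ on the diagonal of $I_t^2$.
- For $U_\square$, run two independent copies of the process in the two coordinates, and sum the translates by $\{0,\dots,4\}^2$. The density is $(t+1)^{-2}$ on $I_t^2$.

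Take $c$ from (3) and put $q=cq^+-q^-$. Let the swarms of $\beta$ and $\rho_\square$ be standard, and let the swarm of $\alpha$ be $c$ times that of $\beta$. This gives (b).

(ii) *The fields $\sigma$ and $\tau_i$.* Fix $t\ge0$. For a function $g$ on $I_t$, let
$$\Phi_ig(z)=\sum_{y:\ \varphi_{i,t}(y)=z}g(y).$$
The operator $\Phi_i$ is positive and has norm at most 5 in the maximum norm. Write $\Phi_w=\Phi_{w_1}\cdots\Phi_{w_r}$. Put $b_t(z)=\sum_y\beta(t,y,z)$, which is at most $5/(t+1)$, and define
$$s_t=\sum_w(\Phi_wb_t)\,A_wq .$$
The words of length $r$ contribute at most $(2\cdot5/20)^r\cdot5\|q\|/(t+1)$. The series therefore converges, and $s_t=O(1/(t+1))$. By (4), $\ell s_t\ge0$. Also
$$s_t=b_tq+A_1\Phi_1s_t+A_2\Phi_2s_t. \tag{9}$$

For $y\in I_t$ put
$$\sigma(t,y,y)=s_t(y),\qquad \tau_i(t,y,\varphi_{i,t}(y))=s_t(y),$$
and let these fields vanish elsewhere. Then (L5) holds. So does (L2), if the swarms of $\rho_\Delta,\rho_1,\rho_2$ are $K$ times the standard ones for a large constant $K$.

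(iii) *The fields $m_i$.* Equation (6) holds by construction, and (7) is (9). For $y\in I_t$ we also have
$$\sum_zV=\frac{c+6+3K}{t+1},\qquad \sum_z\beta=\frac1{t+1}.$$
With $\theta=1/(c+6+3K)$, this gives $\sum_z(\theta V-\beta)=0$.

Define $m_1,\dots,m_4$ by partial sums along lines, so that (L3), (L4) and
$$\nabla_zm_4=\theta V-\beta$$
hold. The full sums are zero, so the $m_i$ vanish outside $\Pi$. Each row or column meets the diagonal and each graph in at most five points, and $\rho_\square$ has row and column sums $5/(t+1)$. The partial sums are therefore $O(1/(t+1))$. This proves (a).

(iv) *The remaining properties.* The left side of (L6) equals $\theta V-\nabla_yV$. Every other term of $S$ lies between $0$ and a constant multiple of $V$. This proves (c).

Averaging preserves (L1)–(L5). The left side of (L6) becomes
$$\theta\tilde V-\nabla_y\tilde V=\tilde V(t,y-1,z)-(1-\theta)\tilde V(t,y,z)=\theta V(t,y-1,z)\ge0 .$$
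This proves (d). ∎

## 5. Competitive programs

**5.0** We must now enforce (R1) and (R2) by relations of the form (1), while satisfying (2). In the linear case the boundedness of a few more unknowns does this. In the quadratic case the costs do it, through the following estimate.

**5.1 Lemma 2.** *Let $f$ be a competitive quadratic program on $\mathbb Z^d$. Let $x\in X$ and $G=\sum_if_i(x)$. There is a constant $C$, depending on $f$ and $x$, such that*
$$\sum_v\eta^2\Big(G+\tfrac12|x|^2\Big)\le C\,D(\eta) \tag{10}$$
*for all finitely supported $\eta$.*

*Proof.* Put $c_k(u)=\sum_ia_{ik}(u)$ and $\delta_u(v)=\eta(v-u)-\eta(v)$. By (2), $\sum_uc_k(u)=0$. Changing the summation variable, we get
$$\sum_v\eta^2(G+|x|^2)=\sum_{v,k,u}c_k(u)\,x_k(v)\big(\eta(v-u)^2-\eta(v)^2\big)=\sum_{v,k,u}c_k(u)\,x_k(v)\big(2\eta\,\delta_u+\delta_u^2\big).$$
Only finitely many $u$ occur, and $x$ is bounded. By Young's inequality the right side is at most
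$$\tfrac12\sum_v\eta^2|x|^2+C'\sum_{v,u}\delta_u(v)^2 .$$
Writing each $u$ as a sum of unit steps bounds the last sum by a constant multiple of $D(\eta)$. ∎

**5.2** *Proof of Theorem 2.* For $d\le2$, the functions
$$\eta_R(v)=\max\Big\{0,\ 1-\frac{\log(1+|v|)}{\log(1+R)}\Big\}$$
have $\eta_R(0)=1$ and $D(\eta_R)=O(1/\log R)$. Suppose $f(x)\ge0$. Then $G\ge0$, and (10), applied to the translates of $\eta_R$, gives $x=0$. ∎

**5.3 The linear program.** Add unknown fields $H_0,\dots,H_4$ and the equations
$$m_i-\nabla_zH_i=0\quad(i=1,2,4),\qquad m_3-\nabla_yH_3=0. \tag{11}$$
Put $E=S-\nabla_y\nabla_zH_0$. Let $x$ list the scalar coordinates of all the unknowns. The components of $f$ are:

- the left sides of the inequalities of (L);
- the left sides of the scalar equations in (L3), (L4) and (11), each taken with both signs;
- $E$ and $-2E$.

Their sum is $S-E=\nabla_y\nabla_zH_0$, so (2) holds. Moreover $f(x)\ge0$ means exactly that (L), (11) and $E=0$ hold.

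*Suppose that $W$ is infinite* and $f(x)\ge0$. Since $V\le S=\nabla_y\nabla_zH_0$, the sum of $V$ over any rectangle at a fixed $t$ is at most $4\sup|H_0|$. This gives (R1). A non-zero limit in (R2) would make some $H_i$ unbounded. Theorem 3 therefore gives $S=0$, and so $f(x)=0$. The program is efficient.

*Suppose that $W$ is finite.* Take the fields of Theorem 4. Define $H_1,\dots,H_4$ as partial sums of $m_1,\dots,m_4$. They are bounded by (a), since each line in question meets $\Pi$ in at most $5(t+1)$ points. Put
$$H_0(t,y,z)=\sum_{y'\le y,\ z'\le z}S(t,y',z').$$
This is bounded, because (c) bounds $\sum_p|S(t,p)|$ uniformly in $t$.

Now average all the fields. Equations (11) and $E=0$ are preserved, and (L) holds by (d). Since $\tilde V\ne0$, we have an improvement.

**5.4 The quadratic program.** Return to (L). Add real fields $J_y$, $J_z$ and $J_u$ for $u\in U_\square$, and put
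$$\operatorname{Div}J=\nabla_yJ_y+\nabla_zJ_z+\sum_{u\in U_\square}\nabla_{(1,u)}J_u,\qquad E=V+S-\operatorname{Div}J .$$
Again let $x$ list the scalar coordinates of all the unknowns. The components of $f$ are:

- $f_1=V-|x|^2$;
- the left sides of the inequalities of (L);
- the left sides of the scalar equations in (L3) and (L4), each taken with both signs;
- $E$ and $-2E$.

Their sum is $\operatorname{Div}J-|x|^2$, so (2) holds.

*Suppose that $W$ is infinite* and $f(x)\ge0$. We show that the resulting solution of (L) is regular.

We have $V=f_1+|x|^2\le G+|x|^2$. In (10), take $\eta$ equal to 1 on $|v|_\infty\le R$ and falling linearly to 0 at $|v|_\infty=2R$. Since $D(\eta)=O(R)$ in three dimensions,
$$\sum_{|v|_\infty\le R}V(v)\le C_1R\qquad(R\ge1).$$
Let $\rho$ be one of the six densities, and fix $t$ and a finite set $F$. For large $R$, the sets $\{t+r\}\times(F+r\operatorname{conv}U)$ with $1\le r\le R$ lie in $|v|_\infty\le6R$. By (5), $R\,\rho(t,F)\le6C_1R$. The bound $\rho(t,F)\le 6C_1$ does not depend on $t$ or $F$, so (R1) holds.

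If (R2) failed, we would have $|x|^2\ge\varepsilon>0$ on a half-line parallel to an axis. In (10), take the product of two functions: the planar cutoff $\eta_R$ of 5.2, centered on this line in the two transverse coordinates, and the indicator of $L$ consecutive sites of the half-line in the third. Then
$$\tfrac12\varepsilon L\le C\Big(L\,D(\eta_R)+2\sum\eta_R^2\Big).$$
Divide by $L$, let $L\to\infty$, and then let $R\to\infty$. This is a contradiction, so (R2) holds.

Theorem 3 now gives $V=0$, and $f_1\ge0$ forces $x=0$. The program is efficient.

*Suppose that $W$ is finite.* Take the fields of Theorem 4. We construct $J$, supported in $\Pi$ and of size $O(1/(t+1))$, with $E=0$.

Put $B=V+S+\nabla_yV$. By (c), $0\le B\le(C+1)V$. On $\Pi$, let $B_1(t,y)$ be the mean of $B$ over $z\in I_t$, and let $B_0(t)$ be its mean over $I_t^2$. Extend both by zero outside $\Pi$. By (c), both are $O((t+1)^{-2})$.

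The field $B-B_1$ has zero sums in $z$, and $B_1-B_0$ has zero sums in $y$. Partial sums therefore give fields $J_z$ and $J_y'$, supported in $\Pi$ and of size $O(1/(t+1))$, with
$$B-B_1=\nabla_zJ_z,\qquad B_1-B_0=\nabla_yJ_y' .$$
Next put
$$\kappa(t)=\sum_{0\le t'\le t}(t'+1)^2B_0(t'),\qquad J_u=\kappa(t)\,j_u,$$
where the $j_u$ form the swarm of $\rho_\square$. Since $\kappa(t)=O(t+1)$, these fields also have the required support and size. By (b),
$$\sum_u\nabla_{(1,u)}J_u=\big(\kappa(t)-\kappa(t-1)\big)\rho_\square=B_0 .$$
With $J_y=J_y'-V$ we obtain $\operatorname{Div}J=B-\nabla_yV=V+S$, as required.

Every coordinate of $x$ now vanishes outside $\Pi$ and is $O(1/(t+1))$ on $\Pi$, where $V\ge(t+1)^{-2}$. Hence $|x|^2\le C_2V$ everywhere. By convexity, $|\tilde x|^2\le C_2\tilde V$.

The field $\tilde x/C_2$ thus satisfies $f_1\ge0$. It satisfies (L) by (d), and it satisfies $E=0$. Its swarms are not zero, so it is an improvement.

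**5.5 Three coefficients per activity.** Let $a_1,\dots,a_r$ be the non-zero coefficients of an activity $x_k$. Their sum is zero. Replace $x_k$ by copies $x^1,\dots,x^r$, and use $x^b$ in the term with coefficient $a_b$. Add the components
$$c_b\big(x^b(v)-x^{b+1}(v)\big),\qquad c_b=c_0-(a_1+\dots+a_b),$$
with indices modulo $r$, and with the rational $c_0$ so large that every $c_b$ is positive.

The copy $x^b$ has the three coefficients $a_b$, $c_b$ and $-c_{b-1}$. Their sum is zero, so (2) is preserved. The new components are non-negative exactly when all the copies agree, and then they vanish.

Do this for every activity. In the linear case the improvements of the two programs correspond. In the quadratic case the cost of agreeing copies lies between $|x|^2$ and $\bar r|x|^2$, where $\bar r$ is the largest number of copies. So an improvement of the new program gives one of the old, and an improvement $x$ of the old gives the improvement $x/\bar r$ of the new.

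**5.6** *Proof of Theorem 1.* For either value of $\gamma$, sections 5.3–5.5 compute from $e$ a competitive program on $\mathbb Z^3$ that is efficient exactly when $W_e$ is infinite. Its offsets have length at most 5 in the maximum norm. Its numbers of activities and commodities are bounded independently of $e$, because $\mathcal P$ is fixed. By 1.3(b), efficiency is $\Pi^0_2$-hard.

For $d>3$, use the same program on each parallel copy of $\mathbb Z^3$. There is an improvement on $\mathbb Z^d$ exactly when there is one on a single copy.

It remains to show that efficiency is $\Pi^0_2$. By translation and scaling, a program is inefficient exactly when, for some rational $\varepsilon>0$, the system
$$|x_k(v)|\le1\ \text{ for all }k,v,\qquad f(x)\ge0,\qquad \sum_if_i(x)(0)\ge\varepsilon \tag{12}$$
has a solution. Each inequality involves finitely many coordinates. By compactness of the product of intervals, (12) is insoluble exactly when some finite subsystem is insoluble. By 1.3(c), this is decidable for each finite subsystem. Efficiency therefore says that for every $\varepsilon$ there is an insoluble finite subsystem, which is a $\Pi^0_2$ statement. ∎

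**5.7** *Proof of the Corollary.* For (a), take $T=f$ linear and $x^*(x)=-\sum_if_i(x)(0)$. By translation invariance, the implication holds exactly when $f$ is efficient. The upper bound for general $T$ and $x^*$ follows as in 5.6.

For (b), express efficiency by the arithmetical statement in 5.6. If either assertion failed, searching through proofs would enumerate a $\Pi^0_2$-complete set or its complement.

For (c), let $\varepsilon(f)$ be such a bound. Then $f$ would be efficient exactly when (12) is insoluble for $\varepsilon=\varepsilon(f)$. This would make efficiency recursively enumerable. ∎

**5.8** In the programs of 5.3–5.5, an activity at date $t$ affects only the dates $t$ and $t+1$. The improvements we constructed vanish for $t<0$, and in the quadratic case they tend to zero at infinity. Undecidability therefore persists for an economy with a given initial state. In the quadratic case it also persists with $c_0$ in place of $\ell^\infty$.
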